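\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\begin{document}

\title{Relative belief inferences on groups:\\ exactly Bayes or inadmissible}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a discrete shift model on a countable group, the relative belief estimator is shown to be either an exact Bayes rule for an explicit prior-based loss or inadmissible, according as a single series converges or diverges. Without ties the series converges for every noise distribution on $\mathbb{Z}^d$, in every dimension, and all groups with this property are identified. On groups of exponential growth, admissibility can hold for one observation and fail for all large samples. The same alternative is established for relative belief regions.
\end{abstract}

\section{Introduction}

Suppose that a quantity of interest $\psi=\Psi(\theta)$ takes countably many values, each with prior probability $\pi_\Psi(\psi)>0$. Write $m(x\,|\,\psi)$ for the density of the data given $\psi$, with any nuisance parameters integrated out, and $m(x)$ for the prior predictive density. The relative belief ratio is $RB_\Psi(\psi\,|\,x)=m(x\,|\,\psi)/m(x)$, and the relative belief estimate $\psi_{RB}(x)$ maximizes it. So $\psi_{RB}$ is also the maximum likelihood estimator in the model $\{m(\cdot\,|\,\psi)\}$.

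Evans and Jang (2024) prove that, when $\psi$ has finitely many values, $\psi_{RB}$ is a Bayes rule if an error costs $1/\pi_\Psi(\psi)$. With infinitely many values this cost is not integrable. They replace it by $1/\max(\eta,\pi_\Psi(\psi))$ and recover $\psi_{RB}$ as a limit of Bayes rules as $\eta\rightarrow0$. Their Corollary 4 goes on to assert admissibility. The required smallness of $\eta$ depends on $x$, however, and the assertion can fail, see Example 2.

This suggests the question studied here. Is the passage to the limit really needed, or is there one integrable cost for which $\psi_{RB}$ is exactly a Bayes rule? And when there is none, can $\psi_{RB}$ still be admissible? These questions are answered completely for discrete shift models, in which $\psi$ belongs to a countable group and is observed after multiplication by noise.

Earlier work on location problems does not lead one to expect exactness. Admissible equivariant estimators on noncompact spaces are usually only limits of Bayes rules, admissibility usually fails from dimension three on, and moment conditions are needed even on the line, see Stein (1956), Brown (1966) and Perng (1970). For discrete data, Blackwell (1951) proved admissibility on the line for bounded integer-valued noise and losses such as strictly convex ones, and he showed that a tie can destroy it. Khan (1973) proved that the maximum likelihood estimator of an integer normal mean is admissible under zero-one loss. Choirat and Seri (2012) survey discrete parameter models. On the negative side, likelihood and flat-prior inferences behave badly in the tree-like examples of Stone (1976), Fraser, Monette and Ng (1985) and Evans (1989). Such behavior is commonly associated with nonamenability, see Bondar and Milnes (1981). A criterion separating the good cases from the bad does not seem to have been given.

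The main result is such a criterion. A series $Z$ is formed from the ratios by which one value of $\psi$ can trail another in evidence. If $Z<\infty$, then $\psi_{RB}$ is exactly Bayes for an explicit loss. If $Z=\infty$, then another rule has a larger probability of being correct at every $\psi$. On $\mathbb{Z}^d$ this makes $\psi_{RB}$ admissible precisely when there are no ties, with no condition on the dimension or the tails. Amenability turns out not to be the dividing line.

Section 2 describes the losses, the models and the series. Section 3 gives the criterion, Section 4 determines the groups on which it always holds and examines the effect of sample size, and Section 5 treats regions. Short proofs follow their statements and the others are in the Appendix. The group-theoretic tools are adapted from Patterson (1976), Lyons (1995), Frisch et al.\ (2019) and Jaur\'e (2026), as indicated where they are used.

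\section{The decision problem}

\subsection{Prior-based losses}

Throughout, $\Psi(\Theta)=G$ and the sample space $\mathcal{X}$ are countable, and $m(x)>0$ for all $x$. Consider the losses
\begin{equation}
L_h(\theta,\psi)=I_{\{\psi\}^c}(\Psi(\theta))\,h(\Psi(\theta)),\qquad h>0,\quad \sum_\psi h(\psi)\pi_\Psi(\psi)<\infty. \label{loss}
\end{equation}
Evans and Jang use this family in their discussion of unbiasedness, and it contains their truncated losses. Put $w=h\pi_\Psi$. The posterior risk of reporting $\psi$ is
\begin{equation}
r(\psi\,|\,x)=\sum_{\psi'}w(\psi')RB_\Psi(\psi'\,|\,x)-w(\psi)RB_\Psi(\psi\,|\,x), \label{post}
\end{equation}
where the sum is finite because $RB_\Psi(\cdot\,|\,x)\leq1/m(x)$. So a Bayes rule maximizes $w(\psi)m(x\,|\,\psi)$. A rule is called an \textit{exact Bayes rule} if it is a Bayes rule for some loss (\ref{loss}).

Rules may be randomized unless the contrary is stated. Let $P_\delta(\psi)$ be the probability that $\delta$ reports $\psi$ when $x\sim m(\cdot\,|\,\psi)$. The risk at $\psi$ is $h(\psi)(1-P_\delta(\psi))$, so admissibility has the same meaning for every $h$: no rule $\delta'$ satisfies $P_{\delta'}\geq P_\delta$ with strict inequality somewhere.

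\subsection{Shift models}

Let $G$ be a group with identity $e$. The model is a \textit{shift model} if $G$ acts freely on $\mathcal{X}$ with finitely many orbits and $m(gx\,|\,g\psi)=m(x\,|\,\psi)$ for all $g,x,\psi$. The two main instances are
\begin{enumerate}
\item one observation $x=\psi\xi$, where the noise $\xi$ has an arbitrary probability function $f$ on $G$;
\item a sample $x=(\psi\xi_1,\ldots,\psi\xi_n)$ of any size, where the $\xi_i$ are i.i.d.\ with a finitely supported probability function $f$.
\end{enumerate}
A shift model is \textit{bounded} if $m(\cdot\,|\,e)$ has finite support.

Freeness gives $\sum_\psi m(x\,|\,\psi)=\sum_\psi m(\psi^{-1}x\,|\,e)\leq1$, so $RB_\Psi(\cdot\,|\,x)$ attains its maximum. The model has \textit{no ties} if the maximizer is always unique, as Evans and Jang assume. Ties are allowed here and are broken in any fixed way satisfying $\psi_{RB}(gx)=g\psi_{RB}(x)$. Each orbit then contains exactly one $x$ with $\psi_{RB}(x)=e$. Let $p$ be the sum and $\kappa>0$ the minimum of $m(x\,|\,e)$ over these points. Then $P_{\psi_{RB}}(\psi)=p$ for all $\psi$. For one observation, $\kappa=p=\max f$.

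\subsection{The series $Z$}

Put $q(e)=0$ and, for $z\neq e$,
\begin{equation}
q(z)=\max\left\{\frac{RB_\Psi(e\,|\,x)}{RB_\Psi(z\,|\,x)}:\psi_{RB}(x)=z\right\}. \label{q}
\end{equation}
This measures how close $e$ can come to being chosen when $z$ is chosen. We have $0\leq q\leq1$, and there is a tie if and only if $q(z)=1$ for some $z$. Also $\sum_zq(z)\leq(1-p)/\kappa$, since $m(x\,|\,z)\geq\kappa$ whenever $\psi_{RB}(x)=z$. For one observation with $\psi_{RB}(x)=x$, simply $q(z)=f(z)/f(e)$ for $z\neq e$.

A \textit{word} for $g$ is a finite sequence $z_1,\ldots,z_l$ in $G$ with product $g$. Its \textit{weight} is $q(z_1)\cdots q(z_l)$, and the empty word has weight 1. Let $W(g)$ be the supremum of the weights of the words for $g$, and put
\begin{equation}
Z=Z(q)=\sum_{g\in G}W(g). \label{Z}
\end{equation}
Note that $W(e)=1$, $q\leq W\leq1$ and $W(gg')\geq W(g)W(g')$. None of these quantities depends on $\pi_\Psi$.

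\section{Estimation: a fixed shift model}

\noindent\textbf{Theorem 1}. In a shift model the following are equivalent: (i) $\psi_{RB}$ is admissible, (ii) $\psi_{RB}$ is an exact Bayes rule, (iii) $Z<\infty$. When $Z<\infty$, $\psi_{RB}$ is a Bayes rule for the loss (\ref{loss}) with
\begin{equation}
h(\psi)=\frac{1}{\pi_\Psi(\psi)}\sum_{g\in G}\pi_\Psi(g)W(g^{-1}\psi). \label{h}
\end{equation}
When $Z=\infty$, for every probability function $\lambda$ on $G$ there is a rule $\delta$ with
\begin{equation}
P_\delta(\psi)=p+\kappa\lambda(\psi)\quad\text{for all }\psi. \label{gain}
\end{equation}

The cost (\ref{h}) has prior mean $Z$. It lies between the constant cost of MAP estimation, obtained by putting $W=I_{\{e\}}$, and the cost $1/\pi_\Psi$ of Evans and Jang, obtained by putting $W\equiv1$. It arises because $\psi_{RB}$ is Bayes exactly when $w(\psi z)\geq q(z)w(\psi)$ for all $\psi,z$, and $W$ is the smallest solution with $w(e)=1$.

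The substance of the theorem is that the absence of a summable solution forces inadmissibility, even when $Z$ only just diverges. The improvement need not be small. For one observation, (\ref{gain}) doubles the probability of being correct at any prescribed value of $\psi$ and leaves it unchanged everywhere else.

Some finiteness assumption on the sample space is needed. For $x\sim N(\psi,1)$ with $\psi\in\mathbb{Z}$, the nearest integer to $x$ is admissible by Khan (1973), but it maximizes $w(\psi)m(x\,|\,\psi)$ for almost all $x$ only when $w$ is constant.\smallskip

\noindent\textbf{Corollary 2}. If $G$ is abelian and there are no ties, then
\[
Z\leq\prod_{z\in G}\frac{1}{1-q(z)}<\infty
\]
and $\psi_{RB}$ is an exact Bayes rule. For $G=\mathbb{Z}^d$, $\psi_{RB}$ is admissible if and only if there are no ties.

\noindent Proof: The product and the weight of a word depend only on the number of times $n_z$ that each letter $z$ occurs. So $Z$ is at most the sum of $\prod_zq(z)^{n_z}$ over all finitely supported $(n_z)$, which is the stated product. This converges because $q<1$ and $q$ is summable. If $G=\mathbb{Z}^d$ and $q(z)=1$, then $W=1$ at all positive multiples of $z$ and so $Z=\infty$. $\blacksquare$\smallskip

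\noindent\textbf{Example 1.} \textit{Poisson noise}

Let $x=\psi+\xi$, where $\psi\in\mathbb{Z}$ and $\xi\sim$ Poisson$(\mu)$ with $\mu>0$ known. With $j=\lfloor\mu\rfloor$ take $\psi_{RB}(x)=x-j$, so that $q(z)=f(j+z)/f(j)$ for $z\neq0$. By log-concavity the best words use unit steps. Hence $W(l)=(\mu/(j+1))^l$ and $W(-l)=(j/\mu)^l$ for $l\geq1$, and
\[
Z=\frac{j+1}{j+1-\mu}+\frac{j}{\mu-j}.
\]
The estimator is exactly Bayes when $\mu$ is not an integer and is inadmissible when it is. For $d$ independent coordinates with noninteger noise means it remains exactly Bayes for the loss (\ref{loss}), however large $d$ is. $\blacksquare$\smallskip

\noindent\textbf{Example 2.} \textit{Nearest neighbor noise}

Let $G$ be generated by a finite symmetric set $S$ not containing $e$. Write $|g|$ for word length and $\sigma_l$ for the number of elements of length $l$. By submultiplicativity, $\omega=\lim\sigma_l^{1/l}$ exists and $\sigma_l\geq\omega^l$. The group has \textit{exponential growth} if $\omega>1$, a property that does not depend on $S$.

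Take one observation with $f(e)=p$ and $f(s)=(1-p)/|S|<p$ for $s\in S$. With $\rho=(1-p)/(|S|p)$ we have $W(g)=\rho^{|g|}$ and $Z=\sum_l\sigma_l\rho^l$. Therefore $\psi_{RB}(x)=x$ is admissible if and only if
\[
p>\frac{\omega}{\omega+|S|}.
\]
For the free group on two generators, which is the setting of Stone (1976), the threshold is $3/7$. Inadmissibility can be seen directly here. If $p=0.40$, the rule that deletes the last letter of the reduced word $x$, and reports $e$ when $x=e$, is correct with probability $0.45$ when $\psi\neq e$ and with probability 1 when $\psi=e$. So the countable case of Corollary 4 of Evans and Jang needs an additional hypothesis. For shift models that hypothesis is $Z<\infty$. $\blacksquare$

\section{Estimation: all shift models on a group}

A group is \textit{ICC} if it is nontrivial and every element other than $e$ has an infinite conjugacy class. A finitely generated group has no ICC quotient if and only if it has a nilpotent subgroup of finite index, see McLain (1956) and Duguid and McLain (1956).\smallskip

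\noindent\textbf{Theorem 3}. Suppose that $G$ has no ICC quotient. Then, in any shift model on $G$, $\psi_{RB}$ is admissible if and only if $\{z:q(z)=1\}$ generates a finite subgroup. In particular, it is an exact Bayes rule whenever there are no ties.\smallskip

\noindent\textbf{Theorem 4}. Suppose that $G$ has an ICC quotient and $1/3<p<1/2$. Then there is a one-observation model on $G$ with no ties such that $P_{\psi_{RB}}\equiv p$ and $Z=\infty$.\smallskip

The bound $1/2$ cannot be increased. For one observation with $p>1/2$ we have $\sum q<1$, and then $Z\leq\sum_l(\sum q)^l<\infty$ on any group. The next statement is immediate from Theorems 1, 3 and 4.\smallskip

\noindent\textbf{Corollary 5}. The estimator $\psi_{RB}$ is admissible in every shift model on $G$ with no ties if and only if $G$ has no ICC quotient. For finitely generated $G$ this holds if and only if $G$ has a nilpotent subgroup of finite index.\smallskip

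Frisch et al.\ (2019) identified the same class as the groups on which every nondegenerate random walk has only constant bounded harmonic functions. For bounded noise a larger class appears.\smallskip

\noindent\textbf{Theorem 6}. The estimator $\psi_{RB}$ is admissible in every bounded shift model on $G$ with no ties if and only if no finitely generated subgroup of $G$ has exponential growth.

\noindent Proof: In such a model $q$ has finite support $S$ and $\max q<1$, while $Z\leq\sum_l(\max q)^l|S^l|$. This is finite unless the subgroup generated by $S$ has exponential growth. Conversely, if some subgroup has $\omega>1$, use the noise of Example 2 on it with $1/\omega\leq\rho<1$. $\blacksquare$\smallskip

In Example 2 inadmissibility occurs when the data are uninformative, so one might expect a large sample to remove it. In fact the opposite happens.\smallskip

\noindent\textbf{Theorem 7}. Let $G$ be a nontrivial torsion-free group generated by a finite symmetric set $B$ containing $e$. Suppose that $f$ has its mode at $e$, that its support is finite and contains $B^2$, and that the numbers $\log f(s)$, for $s$ in the support, are linearly independent over $\mathbb{Q}$. Then there are no ties at any sample size $n$. If $G$ has exponential growth, then $\psi_{RB}$ is inadmissible for all sufficiently large $n$. Otherwise it is an exact Bayes rule for every $n$.\smallskip

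The independence condition holds for Lebesgue almost every $f$ with a given support. If $G$ has exponential growth and $f(e)>1/2$, then the estimator is admissible for $n=1$ and inadmissible for all large $n$. The reason is that a large sample makes near ties possible, and $Z$ depends on how near they are and not on how rare they are.

The improvement in Theorem 1 uses randomization, and it can be determined when this is unavoidable. A group is \textit{supramenable} if, for every nonempty $A\subset G$, there is a right-invariant, finitely additive measure $\nu$ on all subsets of $G$, with values in $[0,\infty]$, such that $\nu(A)=1$.\smallskip

\noindent\textbf{Theorem 8}. The estimator $\psi_{RB}$ is admissible among nonrandomized rules in every shift model on $G$ with no ties if and only if $G$ is supramenable.\smallskip

\noindent\textbf{Example 3.} \textit{Rankings}

Let $G$ consist of the permutations of $\{1,2,\ldots\}$ that move finitely many items. This group is ICC. Its finitely generated subgroups are finite, so it is amenable and indeed supramenable, see Rosenblatt (1974). With bounded noise and no ties, $\psi_{RB}$ is exactly Bayes. By Theorem 4, however, there is a noise distribution with a unique mode for which $\psi_{RB}$ is correct with probability $0.49$ at every ranking, while another rule is correct with probability $0.98$ at a prescribed ranking and $0.49$ at all others. By Theorem 8 every rule that improves on $\psi_{RB}$ must randomize. $\blacksquare$

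\section{Credible regions}

The $\gamma$-relative belief region $C_{\Psi,\gamma}(x)$ is the smallest upper level set of $RB_\Psi(\cdot\,|\,x)$ with posterior content at least $\gamma$. The $\gamma$-lowest posterior loss region $D_\gamma(x)$ is the smallest lower level set of $r(\cdot\,|\,x)$ with this property. On a countable space, Theorem 9 of Evans and Jang relates the two through inclusions that hold as $\eta\rightarrow0$. Again it can be asked whether the limit is needed.

For $0<t\leq1$ put
\[
C_t(x)=\{\psi:RB_\Psi(\psi\,|\,x)\geq t\,RB_\Psi(\psi_{RB}(x)\,|\,x)\}.
\]
This finite set is a relative belief region whose posterior content depends on $x$. Call $C_t$ \textit{admissible} if no randomized region $C'$ with $|C'(x)|\leq|C_t(x)|$ for all $x$ has coverage probability at least as large at every $\psi$ and larger at some $\psi$. Define
\[
q_t(z)=\max\left\{\frac{RB_\Psi(e\,|\,x)}{RB_\Psi(z\,|\,x)}:z\in C_t(x),\ e\notin C_t(x)\right\},
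\]
where the maximum of the empty set is 0.\smallskip

\noindent\textbf{Theorem 9}. In a shift model the following are equivalent: (i) $C_t$ is admissible, (ii) there is a loss (\ref{loss}) under which $C_t(x)$ is a lowest posterior loss region for every $x$, (iii) $Z(q_t)<\infty$.\smallskip

\noindent\textbf{Corollary 10}. Suppose that $G$ has no ICC quotient, for example $G=\mathbb{Z}^d$. Then in any shift model every $C_t$ is admissible. Moreover, for each $t$ there is a single loss (\ref{loss}) such that $D_\gamma(x)=C_{\Psi,\gamma}(x)$ whenever $C_{\Psi,\gamma}(x)$ is contained in $C_t(x)$ and has posterior content exactly $\gamma>0$.\smallskip

No assumption on ties is needed here, since tied values enter a region together.

\section{Conclusions}

In a discrete shift model the relative belief estimator is admissible only when the limiting construction can be replaced by a single integrable loss, and the series $Z$ decides when this is so. On integer lattices without ties the replacement is always possible, which gives the estimator a stronger justification than being a limit of Bayes rules. On a group with an ICC quotient it can fail, and then the estimator can be improved everywhere. Countable models without a group structure, and samples of size greater than one with unbounded noise, are not covered by these results.

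\section*{Appendix}

The first lemma is a weighted form of the fact that a geodesic spanning tree of a group carries a flow at its growth rate, see Lyons (1995), which rests on Furstenberg (1967). Normalizing by a divergent series is the device of Patterson (1976).\smallskip

\noindent\textbf{Lemma A}. Let $q:G\rightarrow[0,1]$ be summable with $Z(q)=\infty$, and put $V=\{g:W(g)>0\}$. Then each $c\in V\setminus\{e\}$ can be assigned a parent $c_*\in V$ with $q(c_*^{-1}c)>0$ so that, for some $a:V\rightarrow[0,1]$,
\begin{equation}
a(e)=1,\qquad a(y)=\sum_{c:\,c_*=y}q(y^{-1}c)\,a(c)\quad\text{for all }y\in V. \label{flow}
\end{equation}

\noindent Proof: For $\epsilon>0$ the function $q$ has finitely many values in $[\epsilon,1)$, and a word of weight at least $\epsilon$ contains a bounded number of letters with $q<1$. So only finitely many numbers in $[\epsilon,1]$ are weights. Hence each $g\in V$ has a word of weight $W(g)$, which we call optimal. A consecutive part of an optimal word is optimal, since otherwise it could be replaced by a better one.

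Let $l(g)$ be the least length of an optimal word for $g$. For $c\neq e$ choose an optimal word of this length and let $c_*$ be the product of all its letters but the last. Then $l(c_*)=l(c)-1$ and $W(c)=W(c_*)q(c_*^{-1}c)$. This makes $V$ a tree with root $e$, in which the path to $v$ spells an optimal word of length $l(v)$. Let $T_y$ consist of $y$ and its descendants. For $v\in T_y$ the part of this word after $y$ is optimal for $y^{-1}v$, and so
\begin{equation}
W(v)/W(y)=W(y^{-1}v),\qquad l(y^{-1}v)\leq l(v). \label{sub}
\end{equation}

Put $Z_n=\sum_{l(v)\leq n}W(v)$. Then $Z_n\leq\sum_{j\leq n}(\sum q)^j<\infty$ and $Z_n\rightarrow\infty$. Define
\[
a_n(y)=\frac{1}{Z_n}\sum_{v\in T_y,\ l(v)\leq n}\frac{W(v)}{W(y)}.
\]
Clearly $a_n(e)=1$. Also $a_n(y)\leq1$, by (\ref{sub}) and the injectivity of $v\mapsto y^{-1}v$. Splitting $T_y$ into $y$ and the subtrees of its children gives
\[
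a_n(y)=\frac{I(l(y)\leq n)}{Z_n}+\sum_{c:\,c_*=y}q(y^{-1}c)\,a_n(c).
\]
Pass to a subsequence along which $a_n$ converges pointwise to some $a$. The terms of the last sum are bounded by the summable function $c\mapsto q(y^{-1}c)$, so dominated convergence yields (\ref{flow}). $\blacksquare$\medskip

\noindent\textbf{Proof of Theorems 1 and 9}: Let $C(x)$ stand for $\{\psi_{RB}(x)\}$ or $C_t(x)$, and let $q$ stand for (\ref{q}) or $q_t$ accordingly. In both cases $C(gx)=gC(x)$ and
\[
q(z)=\max\{m(x\,|\,e)/m(x\,|\,z):z\in C(x),\ e\notin C(x)\}.
\]
There are finitely many orbits, so $k=\max_x|C(x)|$ is finite. The set $\{x:e\in C(x)\}$ is also finite, since $e\in C(gx)$ if and only if $g^{-1}\in C(x)$. Let $\kappa>0$ be the minimum of $m(x\,|\,e)$ on this set. By invariance, $m(x\,|\,\psi)\geq\kappa$ whenever $\psi\in C(x)$. It follows that the maximum defining $q$ is over a finite set, that $q_t<1$, and that
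\[
\sum_zq(z)\leq\kappa^{-1}\sum_x|C(x)|\,m(x\,|\,e)\leq k/\kappa.
\]

Suppose (iii) holds and define $h$ by (\ref{h}). Then $w=h\pi_\Psi$ is positive and has sum $Z$. For any $y,z$,
\begin{align}
w(yz)-q(z)w(y)&=\sum_g\pi_\Psi(g)\left[W(g^{-1}yz)-W(g^{-1}y)q(z)\right]\nonumber\\
&\geq\pi_\Psi(yz)(1-q(z))\geq0, \label{strict}
\end{align}
because every bracket is nonnegative and the one with $g=yz$ is at least $1-q(z)$. If $yz\in C(x)$ and $y\notin C(x)$, then invariance gives $m(x\,|\,y)\leq q(z)m(x\,|\,yz)$, and so
\[
w(y)m(x\,|\,y)\leq w(yz)m(x\,|\,yz).
\]
This inequality is strict when $q(z)<1$, which is always the case for $C_t$. By (\ref{post}) this proves (ii).

Suppose (ii) holds. Then $C(x)$ maximizes $\sum_{\psi\in A}w(\psi)m(x\,|\,\psi)$ over the sets $A$ with $|A|\leq|C(x)|$. Write $P_{C'}$ for the coverage probability of a competitor $C'$. Averaging over its randomization and summing over $x$ gives
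\[
\sum_\psi w(\psi)P_{C'}(\psi)\leq\sum_\psi w(\psi)P_C(\psi)<\infty.
\]
Since $w>0$, this proves (i).

Finally suppose $Z=\infty$ and apply Lemma A. By the definition of $q$ and invariance, for each $c\in V\setminus\{e\}$ there is a sample point $x_c$ with
\[
c\in C(x_c),\qquad c_*\notin C(x_c),\qquad m(x_c\,|\,c_*)=q(c_*^{-1}c)\,m(x_c\,|\,c).
\]
Modify $C$ as follows: when $x_c$ is observed, replace $c$ by $c_*$ with probability
\[
\frac{\kappa\,a(c)}{k\,m(x_c\,|\,c)}\leq\frac1k.
\]
A given $x$ equals $x_c$ for at most $k$ values of $c$, so the replacements at $x$ can be made mutually exclusive. The resulting region $C'$ has the same cardinality as $C$.

The replacement associated with $c$ lowers the coverage at $c$ by $(\kappa/k)a(c)$, raises the coverage at $c_*$ by $(\kappa/k)q(c_*^{-1}c)a(c)$, and affects no other value. By (\ref{flow}) the total gain at $y\in V$ is $(\kappa/k)a(y)$. This cancels the loss at $y$ when $y\neq e$, and there is no loss at $e$. Therefore
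\[
P_{C'}=P_C+(\kappa/k)I_{\{e\}}
\]
and (i) fails. For the estimator $k=1$, and (\ref{gain}) is obtained by drawing $g$ from $\lambda$ and reporting the element of $gC'(g^{-1}x)$. $\blacksquare$\medskip

The next lemma follows from Theorem B of Jaur\'e (2026), applied to the family of point masses of size $q(z)$ at $z$. His argument is given here in this special case for completeness.\smallskip

\noindent\textbf{Lemma B}. If $G$ has no ICC quotient and $q:G\rightarrow[0,1)$ is summable, then $Z(q)<\infty$.

\noindent Proof: Let $u_n(g)$ be the supremum of the weights of the words for $g$ with exactly $n$ letters, so that $\sum_gu_n(g)\leq(\sum q)^n$. For a normal subgroup $N$ and a finite set $S$ put
\[
U_n(N)=\sum_{A\in G/N}\ \sup_{g\in A}u_n(g),\qquad \tau_n(S)=\sum_{g\notin S}u_n(g).
\]
Call $N$ bad if $U_n(N)\geq1$ for all $n\geq1$. The group $G$ is not bad, since $U_1(G)=\max q<1$. Suppose that $Z=\infty$. The sequence $U_n(\{e\})$ is submultiplicative and $Z\leq\sum_{n\geq0}U_n(\{e\})$, so $\{e\}$ is bad.

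If $N$ is the union of a chain of bad subgroups, then the cosets of some member of the chain partition $S$ in the same way as those of $N$. Hence $U_n(N)\geq1-\tau_n(S)$ for every finite $S$, and $N$ is bad. By Zorn's lemma there is a maximal bad subgroup $N\neq G$. As $G/N$ is not ICC, its elements with finite conjugacy class form a nontrivial normal subgroup $N'/N$. By maximality there are $n$ and a finite $S$ with $\beta=U_n(N')+\tau_n(S)<1$.

Partition $G$ into blocks, namely the nonempty intersections of $S$ with the cosets of $N'$ and the single points outside $S$. In each block $b$ choose a point $t_b$, and put $v_b=\max_bu_n$, so that $\sum_bv_b\leq\beta$. Let $E\subset G/N$ be the union of the conjugacy classes of the images of the elements $gt_b^{-1}$ with $g\in b$. This set is finite and invariant under conjugation.

Cut a word with $nj$ letters into $j$ words with $n$ letters, whose products lie in blocks $b_1,\ldots,b_j$. Its weight is at most $v_{b_1}\cdots v_{b_j}$ and, modulo $N$, its product lies in $E^jt_{b_1}\cdots t_{b_j}$. Summing over the sequences of blocks gives
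\[
U_{nj}(N)\leq|E^j|\,\beta^j.
\]
Order $E$. Replacing adjacent letters $\alpha,\alpha'$ with $\alpha>\alpha'$ by $\alpha',\alpha'^{-1}\alpha\alpha'$ preserves a product and decreases the word lexicographically. So every element of $E^j$ is a nondecreasing product of $j$ letters, and $|E^j|\leq(j+1)^{|E|}$. Thus $U_{nj}(N)<1$ for large $j$, a contradiction. $\blacksquare$\medskip

\noindent\textbf{Proof of Theorem 3}: Let $K$ be the subgroup generated by $\{z:q(z)=1\}$. If $K$ is infinite then so is the semigroup generated by this set, because a finite subsemigroup of a group is a subgroup. Since $W=1$ on this semigroup, $Z=\infty$.

If $K$ is finite, put $q'(g)=\max\{q(z):z\in KgK,\ q(z)<1\}$. Then $q'<1$ and $\sum q'\leq|K|^2\sum q$. A word all of whose letters have $q=1$ has its product in $K$. In any other word, the letters with $q=1$ can be absorbed into the remaining letters, giving a word with the same product whose $q'$-weight is at least the original weight. So $Z(q)\leq|K|+Z(q')$, which is finite by Lemma B. The result now follows from Theorem 1. $\blacksquare$\medskip

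\noindent\textbf{Proof of Theorem 4}: The construction uses a version of the switching elements of Frisch et al.\ (2019). Let $g\mapsto\bar g$ be a homomorphism onto an ICC group $Q$, and suppose that it is injective on a finite set $F\subset G$. We claim that there is a $g$ for which the $|F|+|F|^2$ elements $a$ and $agb$, with $a,b\in F$, have distinct images.

An equation $\bar a\bar g\bar b=\bar a'$ excludes one value of $\bar g$. An equation $\bar a\bar g\bar b=\bar a'\bar g\bar b'$ with $(a,b)\neq(a',b')$ can hold only if $a\neq a'$, and it reads
\[
\bar g^{-1}(\bar a'^{-1}\bar a)\bar g=\bar b'\bar b^{-1}.
\]
Its solutions, if any, form a coset of the centralizer of $\bar a'^{-1}\bar a$, which has infinite index. So the excluded values lie in finitely many cosets of subgroups of infinite index. By Neumann (1954), such cosets cannot cover a group, and the claim follows.

Starting with $F_0=\{e\}$, choose $g_j$ in this way for $F_j$ and put $F_{j+1}=F_j\cup F_jg_jF_j$. The elements $e,g_0,g_1,\ldots$ are distinct. Put $\epsilon=1/p-2\in(0,1)$ and
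\[
f(e)=p,\qquad f(g_j)=p\,\epsilon(1+\epsilon)^{-j}\quad(j\geq0).
\]
These probabilities sum to $p(2+\epsilon)=1$, the unique mode is $e$, and $q(g_j)=\epsilon(1+\epsilon)^{-j}$. The sums $M_j=\sum_{g\in F_j}W(g)$ satisfy $M_0=1$ and
\[
M_{j+1}\geq M_j+q(g_j)M_j^2.
\]
By induction $M_j\geq(1+\epsilon)^j$, and so $Z=\infty$. $\blacksquare$\medskip

\noindent\textbf{Proof of Theorem 7}: Let $\psi\neq\psi'$. We first show that the numbers
\[
c_b=\log f(\psi'^{-1}b)-\log f(\psi^{-1}b),
\]
indexed by the finitely many $b$ for which both terms are finite, are linearly independent over $\mathbb{Q}$. Suppose that $\sum k(b)c_b=0$ and extend $k$ by zero to $G$. Comparing the coefficients of $\log f(s)$ gives $k(\psi's)=k(\psi s)$ for all $s\in G$. So $k$ is invariant under left multiplication by $\psi'\psi^{-1}$, which has infinite order, and as $k$ has finite support it vanishes.

Taking $k(b)$ to be the number of occurrences of $b$ in a sample shows that there are no ties. If $G$ does not have exponential growth, then neither does any finitely generated subgroup, and Theorems 1 and 6 apply. Now suppose $\omega>1$, and write $q_n,W_n$ for the quantities at sample size $n$. It suffices to show that $W_n(b)\rightarrow1$ for each $b\in B$, for then eventually $W_n(g)\geq\omega^{-|g|}$ for all $g$ and $Z\geq\sum_l\sigma_l\omega^{-l}=\infty$.

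The set $R=\{\psi:f(\psi^{-1}b)>0\text{ for all }b\in B\}$ is finite and contains $B$. For $\psi\in R$ and $v\in\mathbb{R}^B$ put
\[
\Lambda_\psi(v)=\sum_{b\in B}v_b\log f(\psi^{-1}b).
\]
A sample consisting of $v_b\geq1$ copies of each $b\in B$ has log-likelihood $\Lambda_\psi(v)$ on $R$ and likelihood zero elsewhere. The linear forms $\Lambda_\psi$ are distinct by the first paragraph. When $v$ is near the unit vector indexed by $b$, the unique maximizer of $\Lambda_\psi(v)$ is $\psi=b$, because $e$ is the unique mode of $f$.

Fix $b\in B$. Choose a segment in $(0,\infty)^B$ from near the unit vector indexed by $e$ to near that indexed by $b$. By a small perturbation, arrange that its endpoints lie on none of the hyperplanes $\{\Lambda_\psi=\Lambda_{\psi'}\}$ and that none of its points lies on two distinct such hyperplanes. Along the segment the maximizer runs through a finite sequence $e=\psi_0,\ldots,\psi_j=b$. Since $W_n(b)\geq\prod_iq_n(\psi_{i-1}^{-1}\psi_i)$, it is enough to show that each factor tends to 1.

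Let $v$ be the point at which the maximizer changes from $\psi=\psi_{i-1}$ to $\psi'=\psi_i$, rescaled to have coordinate sum 1. The form $\Delta=\Lambda_{\psi'}-\Lambda_\psi$ vanishes at $v$. Take a ball $U\subset(0,\infty)^B$ about $v$ that meets none of the hyperplanes except $\{\Delta=0\}$. Then $\psi'$ is the maximizer throughout $U\cap\{\Delta>0\}$.

The coefficients of $\Delta$ are rationally independent and $|B|\geq3$. So the values of $\Delta$ at the integer vectors with coordinate sum 0 form a subgroup of $\mathbb{R}$ of rank at least 2, which is dense. Choose integer vectors $v^n$ with coordinate sum $n$ and $\|v^n-nv\|_\infty\leq1$. The numbers $\Delta(v^n)$ lie in a fixed compact interval. Given $\epsilon>0$, density and compactness provide a finite set of integer vectors with coordinate sum 0 such that, for each $n$, one of them, say $k^n$, satisfies
\[
0<\Delta(v^n+k^n)<\epsilon.
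\]
For large $n$ we have $(v^n+k^n)/n\in U$. A sample $x$ with counts $v^n+k^n$ then has size $n$, $\psi_{RB}(x)=\psi'$ and $m(x\,|\,\psi)/m(x\,|\,\psi')>\exp(-\epsilon)$. Hence $q_n(\psi^{-1}\psi')>\exp(-\epsilon)$ for all large $n$, as required. $\blacksquare$\medskip

\noindent\textbf{Proof of Theorem 8}: Let $G$ be supramenable and suppose that a nonrandomized rule $\delta\neq\psi_{RB}$ satisfies $P_\delta\geq p$. Put $\bar q=\max q<1$. Let $x$ range over the finitely many points with $\psi_{RB}(x)=e$, so that each sample point is uniquely of the form $yx$. For $z\neq e$ put
\[
A_{x,z}=\{y:\delta(yx)=yz^{-1}\},\qquad \varphi(y)=\sum_xm(x\,|\,e)\,I(\delta(yx)\neq y).
\]
The union $A$ of the sets $A_{x,z}$ is nonempty and $\kappa I_A\leq\varphi\leq I_A$. The inequality $P_\delta(\psi)\geq p$ says that
\[
\varphi(\psi)\leq\sum_x\sum_{z\neq e}m(zx\,|\,e)\,I(\psi z\in A_{x,z}).
\]
Choose a finite $S\subset G\setminus\{e\}$ such that $\epsilon=\sum_x\sum_{z\notin S\cup\{e\}}m(zx\,|\,e)<(1-\bar q)\kappa$. Since $m(zx\,|\,e)\leq\bar q\,m(zx\,|\,z)=\bar q\,m(x\,|\,e)$ for $z\neq e$, we obtain
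\[
\varphi\leq\epsilon I_A+\bar q\sum_xm(x\,|\,e)\sum_{z\in S}I_{A_{x,z}z^{-1}}.
\]
Both sides take finitely many values. Integrate with respect to a right-invariant $\nu$ with $\nu(A)=1$. For fixed $x$ the sets $A_{x,z}$ are disjoint, and so
\[
\int\varphi\,d\nu\leq\epsilon+\bar q\int\varphi\,d\nu.
\]
This is impossible because $\kappa\leq\int\varphi\,d\nu\leq1$.

Conversely, suppose that no such $\nu$ exists for some nonempty $A$. By Tarski's theorem, see Wagon (1985, Chapter 9), $A$ is paradoxical: there are injections $\alpha_0,\alpha_1:A\rightarrow A$ with disjoint images such that $y^{-1}\alpha_i(y)$ takes finitely many values. The maps $\beta_i=\alpha_1\circ\alpha_i$ have the same properties, and their images avoid any chosen $y_0\in\alpha_0(A)$. Applying them repeatedly to $y_0$ therefore produces an infinite binary tree $T$ of distinct points. The set $S=\{y^{-1}\beta_i(y):y\in T,\ i=0,1\}$ is finite and does not contain $e$.

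Take one observation with $f(e)=2/(|S|+2)$ and $f(s)=1/(|S|+2)$ for $s\in S$. There are no ties. Let $\delta(x)$ be the parent of $x$ when $x\in T\setminus\{y_0\}$, and $x$ otherwise. Then $P_\delta(y_0)=2p$ and $P_\delta(\psi)=p$ for every other $\psi$. $\blacksquare$\medskip

\noindent\textbf{Proof of Corollary 10}: Each $q_t$ is summable and less than 1, so admissibility follows from Lemma B and Theorem 9. There are only finitely many distinct maps $C_{t'}$ with $t\leq t'\leq1$, since each is determined by a subset of $C_t(x)$ at one point $x$ of each orbit. So $q^*=\max_{t\leq t'\leq1}q_{t'}$ is summable and less than 1, and $Z(q^*)<\infty$.

Define $h$ by (\ref{h}) using $q^*$. By (\ref{strict}), $w(yz)>q_{t'}(z)w(y)$ for all $y,z$ and all such $t'$. As in the proof of Theorem 9, every $C_{t'}(x)$ is then a lower level set of $r(\cdot\,|\,x)$. A region $C_{\Psi,\gamma}(x)$ as in the statement is one of these sets. Its content is $\gamma$ and each of its points has positive posterior probability, so it equals $D_\gamma(x)$. $\blacksquare$

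\section*{References}

{\parindent=0pt\parskip=3pt

Blackwell, D. (1951). On the translation parameter problem for discrete variables. \textit{Ann. Math. Statist.} 22, 393--399.

Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt--Stein and related conditions on groups. \textit{Z. Wahrsch. Verw. Gebiete} 57, 103--128.

Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. \textit{Ann. Math. Statist.} 37, 1087--1136.

Choirat, C. and Seri, R. (2012). Estimation in discrete parameter models. \textit{Statist. Sci.} 27, 278--293.

Duguid, A. M. and McLain, D. H. (1956). FC-nilpotent and FC-soluble groups. \textit{Proc. Cambridge Philos. Soc.} 52, 391--398.

Evans, M. (1989). An example concerning the likelihood function. \textit{Statist. Probab. Lett.} 7, 417--418.

Evans, M. and Jang, G. H. (2024). Relative belief inferences from decision theory. arXiv preprint.

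Fraser, D. A. S., Monette, G. and Ng, K. W. (1985). Marginalization, likelihood and structured models. In \textit{Multivariate Analysis VI}. North-Holland.

Frisch, J., Hartman, Y., Tamuz, O. and Vahidi Ferdowsi, P. (2019). Choquet--Deny groups and the infinite conjugacy class property. \textit{Ann. of Math.} 190, 307--320.

Furstenberg, H. (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. \textit{Math. Systems Theory} 1, 1--49.

Jaur\'e, D. (2026). Every symmetric discrete group is rigidly symmetric. arXiv:2612.19675.

Khan, R. A. (1973). On some properties of Hammersley's estimator of an integer mean. \textit{Ann. Statist.} 1, 756--762.

Lyons, R. (1995). Random walks and the growth of groups. \textit{C. R. Acad. Sci. Paris S\'er. I Math.} 320, 1361--1366.

McLain, D. H. (1956). Remarks on the upper central series of a group. \textit{Proc. Glasgow Math. Assoc.} 3, 38--44.

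Neumann, B. H. (1954). Groups covered by permutable subsets. \textit{J. London Math. Soc.} 29, 236--248.

Patterson, S. J. (1976). The limit set of a Fuchsian group. \textit{Acta Math.} 136, 241--273.

Perng, S. K. (1970). Inadmissibility of various ``good'' statistical procedures which are translation invariant. \textit{Ann. Math. Statist.} 41, 1311--1321.

Rosenblatt, J. M. (1974). Invariant measures and growth conditions. \textit{Trans. Amer. Math. Soc.} 193, 33--53.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \textit{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1, 197--206.

Stone, M. (1976). Strong inconsistency from uniform priors. \textit{J. Amer. Statist. Assoc.} 71, 114--116.

Wagon, S. (1985). \textit{The Banach--Tarski Paradox}. Cambridge University Press.

}

\end{document}
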